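# Simple Cycle Reservoirs on Multidimensional Grids are Universal, but Not with Uniformly Bounded Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple cycle reservoir (SCR) is a recurrent network whose units lie on one ring and receive the input through weights ±1. Li, Fong and Tiňo used unitary dilations to show that reservoirs of this type approximate every contractive linear reservoir driven by a time series. We determine how far this extends to bounded inputs on a $D$-dimensional grid, processed by the additive linear recursion with one coupling matrix per axis. The cost of an approximant is its *gain*, the norm of the input coupling times the Lipschitz constant of the readout. Targets have gain at most one.

For $D=1$, gain 2 always suffices. For $D\ge2$, SCRs remain universal, but no fixed gain suffices for all targets. Among targets whose coupling norms sum to at most $1-1/\tau$, the worst-case gain needed to reach every accuracy is $\tau^{(D-1)/2+o(1)}$. For $D=2$ it is $\Theta(\sqrt\tau)$. The lower bound applies to all contractive reservoirs with commuting normal couplings, whatever their size, input weights and readout. With a separately wired ring for each axis, gain 2 suffices again. The proofs also determine the growth exponent, in the degree, of the best constant in von Neumann's inequality for symmetrized polynomials in non-commuting contractions.

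## 1. Introduction

A state-space model summarizes the inputs it has seen in a state vector, from which a static map produces the output. In reservoir computing only this last map is trained (Jaeger, 2001). Linear dynamics with polynomial readouts already approximate all time-invariant fading memory filters on bounded inputs (Grigoryeva and Ortega, 2018). One can therefore ask how simple the dynamics may be.

Rodan and Tiňo (2011) proposed a single ring of equal weights, with input weights that differ only in sign. Li, Fong and Tiňo (2024) proved that complex, twin and multi-cycle versions of this design approximate any contractive linear reservoir without changing the norm of its coupling. Fong, Li and Tiňo (2025) obtained the same conclusion for one ring over the reals.

Both proofs embed the given contraction in a scaled unitary and then move its eigenvalues to roots of unity. These two steps use only isometries and projections, so the new readout amplifies the state no more than the old one did. This matters for physical implementations, where states are read with finite precision. The last step, which makes the input weights binary, comes with no such guarantee.

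Recurrent networks also process images and video, using one coupling matrix for each axis of the grid (Graves, Fernández and Schmidhuber, 2007). Their linear form is the model of Fornasini and Marchesini (1978). One ring can serve all axes if each axis rotates it by a different stride. These rotations commute, whereas the couplings of a general reservoir do not.

Dilation theory answers part of the resulting question. Two commuting contractions dilate to commuting unitaries (Andô, 1963). Three need not (Varopoulos, 1974), although for commuting contractions the loss in von Neumann's inequality is at most polylogarithmic in the degree (Hartz, 2025). Non-commuting couplings enter the grid recursion through symmetrized products. These were studied by Drury (2008) and by McCarthy and Timoney (2010), whose bounds are independent of the degree but require a larger polydisc or smaller operators. We need the growth with the degree when neither change is allowed. We know of no earlier determination of it.

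Can one ring simulate every linear reservoir on a grid with bounded amplification? We show that it can in dimension one and cannot in any higher dimension. In dimension $D\geq 2$, the worst-case amplification grows with exponent $(D-1)/2$ in the memory length.

## 2. The Setup

Inputs are indexed by $t\in\mathbb Z_-^D$, and $e_1,\dots,e_D$ are the coordinate vectors of the grid. We work over $\mathbb C$.

**Definition 1.** A **linear reservoir system** on the $D$-dimensional grid is a triplet $R=(W,V,h)$. Here $W=(W_1,\dots,W_D)$ consists of $N\times N$ matrices, $V\neq0$ is an $N\times m$ matrix, and $h:\mathbb C^N\to\mathbb C^d$ is continuous. States and outputs satisfy

$$x_t=\sum_{j=1}^D W_jx_{t-e_j}+Vc_t,\qquad y_t=h(x_t).\tag{2.1}$$

We always assume that:

1. the system is **contractive**, meaning $\|W\|:=\sum_j\|W_j\|<1$;
2. the inputs satisfy $\|c_t\|\le1$ for all $t$.

We call $1/(1-\|W\|)$ the **memory length**. For $D=1$ this is the setting of Li, Fong and Tiňo (2024), with the input bound scaled to one.

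For a word $w=w_1\cdots w_n$ in the letters $1,\dots,D$, write $W_w=W_{w_n}\cdots W_{w_1}$. The word has *content* $k\in\mathbb N^D$ if the letter $j$ occurs $k_j$ times. There are $\binom{|k|}{k}=|k|!/(k_1!\cdots k_D!)$ such words, where $|k|=\sum_jk_j$. The **symmetrized product** $W^{(k)}$ is the average of $W_w$ over them. The unique bounded solution of (2.1) is

$$x_t=\sum_{k\in\mathbb N^D}\binom{|k|}{k}W^{(k)}Vc_{t-k}.\tag{2.2}$$

By the multinomial theorem, the terms with $|k|=n$ have total norm at most $\|W\|^n\|V\|$.

**Definition 2.** Two systems are **$\epsilon$-close** if $\|y_t-y'_t\|<\epsilon$ for every input and every $t$. The **gain** of a system is

$$\operatorname{gain}(R)=\|V\|\cdot\operatorname{Lip}(h)\in[0,\infty].$$

An error of norm $\eta\|V\|$ in reading the state changes the output by at most $\eta\operatorname{gain}(R)$. Rescaling the state leaves the gain unchanged, so the common magnitude of binary input weights is immaterial.

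**Definition 3.** A linear reservoir system is called:

- an **Independent Cycle Reservoir** if all entries of $V$ are $\pm1$ and $W_j=\mu_jP_j$, where $\mu_j\ge0$ and each $P_j$ is a full-cycle permutation matrix;
- a **Simple Cycle Reservoir (SCR)** if, in addition, all $P_j$ are powers of one full-cycle permutation $P$;
- **normal** if $W_1,\dots,W_D$ are commuting normal matrices.

Every SCR is normal. So are its variants with complex input weights, with several rings side by side, or with the units on a torus, as well as reservoirs with diagonal couplings. All are subject to the contractivity assumption of Definition 1.

### 2.1 Summary of Notation

Vectors carry the Euclidean norm and matrices the operator norm. The Frobenius norm is $\|\cdot\|_F$. A *contraction* has norm at most one, and inner products are linear in the first argument. We take $0\in\mathbb N$.

For a polynomial $p(z)=\sum_kp_kz^k$, let $\|p\|_\infty$ be its maximum modulus on the torus $\mathbb T^D$. The positive constants $c,C$ depend only on $D$ and may change between occurrences. Any further dependence is shown by a subscript. Finally, put

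$$\Phi_2(x)=\sqrt x,\qquad \Phi_D(x)=\Big(\frac{x}{\log x}\Big)^{(D-1)/2}\quad(D\ge3).$$

## 3. Summary of Main Results

The table gives the gain an approximant needs in the worst case over targets of gain at most one.

| Targets | Approximant | Sufficient gain | Necessary gain |
|---|---|---|---|
| $D=1$, or $D=2$ with commuting couplings | SCR, same norms, any accuracy | $2$ | |
| Any $D$ | Independent cycles, same norms, any accuracy | $2$ | |
| $D\ge2$, $\lVert W\rVert\le\lambda$ | SCR, same norms, accuracy $\epsilon\to0$ | $C_\lambda(\log\frac1\epsilon)^{(D-1)/2}$ | $c_\lambda\Phi_D(\log\frac1\epsilon)$ |
| $D\ge2$, memory length at most $\tau\to\infty$ | SCR, any contractive weights, any accuracy | $C\tau^{(D-1)/2}$ | $c\,\Phi_D(\tau)$ |

The upper bounds (Theorems 9 and 10) follow the route

$$\text{contractions}\ \xrightarrow{\ \text{Theorem 4}\ }\ \text{commuting unitaries}\ \xrightarrow{\ \text{Lemmas 5–7}\ }\ \text{one ring with inputs }\pm1 .$$

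The second step costs a factor of at most 2. The growth comes from the first step, and Theorem 14 shows that no other construction avoids it.

For $D=2$ the bounds agree up to constants. For $D\ge3$ they agree in the exponent, and a logarithmic factor remains between them. The hard target depends on $\epsilon$ in the third row and on $\tau$ in the fourth. The fourth lower bound is proved at accuracy $D^{-\tau}$. We do not bound the number of units in the approximants.

## 4. Commuting Unitary Dilation of Symmetrized Products

We first represent the symmetrized products of arbitrary contractions by commuting unitaries. The proof averages over linear combinations of the contractions, an idea also used by McCarthy and Timoney (2010). It then writes the generating function as a product of two square-integrable factors, in the manner of Peller (1982).

**Theorem 4.** *Let $D\ge2$, let $T_1,\dots,T_D$ be contractions on a Hilbert space $\mathcal H_0$, and let $K\in\mathbb N$ and $0<\rho\le1$. There are commuting unitaries $U_1,\dots,U_D$ on a Hilbert space $\mathcal H$, and operators $J:\mathcal H_0\to\mathcal H$ and $Q:\mathcal H\to\mathcal H_0$, such that*

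$$QU^kJ=\rho^{|k|}T^{(k)}\quad(|k|\le K),\qquad \|Q\|\|J\|\le C\min\Big\{K+1,\frac1{1-\rho}\Big\}^{(D-1)/2}.$$

**Proof.** Let $\alpha$ be uniformly distributed on the simplex $\Delta=\{\alpha\in[0,1]^D:\sum_j\alpha_j=1\}$, and put $b_k(\alpha)=\binom{|k|}{k}\alpha^k$. Dirichlet's integral gives

$$\mathbb E\,\alpha^k=\frac{(D-1)!\,k_1!\cdots k_D!}{(|k|+D-1)!},\qquad\text{so}\qquad \mathbb E\,b_k=\binom{|k|+D-1}{D-1}^{-1}.\tag{4.1}$$

Define $a_n$ by $(1-x)^{-D/2}=\sum_na_nx^n$. Then

$$0<a_n\le C(n+1)^{D/2-1},\qquad \sum_{l=0}^na_la_{n-l}=\binom{n+D-1}{D-1}.\tag{4.2}$$

For $\alpha\in\Delta$ and $z\in\mathbb T^D$, set

$$F(\alpha,z)=\sum_{n=0}^Ka_n\rho^n\Big(\sum_j\alpha_jz_jT_j\Big)^n=\sum_{|k|\le K}a_{|k|}\rho^{|k|}b_k(\alpha)z^k\,T^{(k)} .$$

Let $\mathcal H=L^2(\Delta\times\mathbb T^D;\mathcal H_0)$ with the uniform probability measure. Let $U_j$ be multiplication by $\bar z_j$, and define $Jx=Fx$ and $Qf=\int Ff$.

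The operator $QU^kJ$ is the average over $\alpha$ of the coefficient of $z^k$ in $F^2$. If $n=|k|\le K$, then by (4.2) this coefficient is

$$\binom{n+D-1}{D-1}\rho^nb_k(\alpha)T^{(k)}.$$

By (4.1) its average is $\rho^nT^{(k)}$, as required.

The adjoint of $Q$ is $x\mapsto F^*x$, and each $T^{(k)}$ is a contraction. Parseval's identity therefore bounds both $\|J\|^2$ and $\|Q\|^2$ by

$$S=\sum_{n=0}^Ka_n^2\rho^{2n}\sum_{|k|=n}\mathbb E\,b_k^2 .$$

Using (4.1) and $\sum_l\binom{2l}{l}x^l=(1-4x)^{-1/2}$, we get

$$\sum_{|k|=n}\mathbb E\,b_k^2=\frac{(D-1)!\,n!^2}{(2n+D-1)!}\sum_{|k|=n}\prod_j\binom{2k_j}{k_j}=\frac{(D-1)!\,n!^2\,4^na_n}{(2n+D-1)!}.$$

Since $4^nn!^2/(2n)!\le C\sqrt{n+1}$, this is at most $C(n+1)^{-(D-1)/2}$. With $\beta=(D-1)/2>0$, it follows that

$$S\le C\sum_{n=0}^K\rho^{2n}(n+1)^{\beta-1}.$$

The sum is at most $C(K+1)^\beta$. For $\rho<1$ it is also at most $C(1-\rho)^{-\beta}$, by comparison with the binomial series of $(1-\rho^2)^{-\beta}$. ∎

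## 5. From Unitary Couplings to Cycles with Binary Input Weights

We now replace unitaries by cycles at a bounded cost in gain. The units are labelled by Gaussian vectors, and their input weights are signs of linear functionals of the labels. Approximation of unitary tuples through finite permutation groups is known from Lubotzky and Shalom (2004). The correlation between a Gaussian variable and its sign is the classical device of Bussgang (1952). We give a direct proof of the form needed here.

Let $\gamma$ be the standard complex Gaussian measure on $\mathbb C^N$, so that $\int gg^*\,d\gamma=I$. Call a sequence of $N\times n$ matrices $G_n$, $n\to\infty$, *Gaussian* if the empirical distribution of its columns tends to $\gamma$ in the quadratic Wasserstein distance. This is equivalent to weak convergence together with convergence of the second moment (Villani, 2003, Theorem 7.12). It implies convergence of the averages of any $\gamma$-almost everywhere continuous function of at most quadratic growth.

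Let $P$ be the $n\times n$ cyclic shift, which sends each basis vector to the next.

**Lemma 5.** *For each unitary $Z$ on $\mathbb C^N$ there is a Gaussian sequence with $\|G_nP-ZG_n\|_F=o(\sqrt n)$.*

**Proof.** Fix $\ell\ge1$ and draw $g_1,g_2,\dots$ independently from $\gamma$. Take as the columns of $G_n$ the first $n$ terms of

$$g_1,\ Zg_1,\ \dots,\ Z^{\ell-1}g_1,\ g_2,\ Zg_2,\ \dots,\ Z^{\ell-1}g_2,\ \dots$$

By unitary invariance of $\gamma$ and the strong law of large numbers, this sequence is almost surely Gaussian.

The columns of $G_nP$ and $ZG_n$ agree except at the ends of the blocks and in the last position. Hence

$$\|G_nP-ZG_n\|_F^2\le4\sum_{i\le\lceil n/\ell\rceil}\|g_i\|^2,$$

which is almost surely at most $5Nn/\ell$ for all large $n$. Fix one such realization for every $\ell$, and let $\ell$ tend to infinity sufficiently slowly with $n$. ∎

**Lemma 6.** *Let $U_1,\dots,U_D$ be unitaries on $\mathbb C^N$, let $B:\mathbb C^m\to\mathbb C^N$ be a contraction, and let $K\in\mathbb N$ and $\eta>0$. For every large $n$ there are $n\times n$ full-cycle permutations $P_j$, a matrix $V'\in\{\pm1\}^{n\times m}$ and a linear map $A_0$ such that*

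$$\|A_0\|\|V'\|\le2,\qquad \|A_0P_wV'-U_wB\|\le\eta\quad\text{for all words }w\text{ of length at most }K.\tag{5.1}$$

**Proof.** We may assume that $B$ is an isometry. Otherwise, append the block $(I-B^*B)^{1/2}$ below $B$, replace $U_j$ by $U_j\oplus I$, and at the end compose $A_0$ with the projection onto $\mathbb C^N$.

Let $G^{(j)}$ be the sequence that Lemma 5 gives for $U_j$, and put $G=G^{(1)}$. The Wasserstein distance between the column distributions of $G^{(j)}$ and $G$ tends to zero. By Birkhoff's theorem, an optimal coupling of two uniform $n$-point distributions can be taken to be a permutation. There are therefore permutation matrices $\Pi_j$ with $\|G^{(j)}\Pi_j-G\|_F=o(\sqrt n)$. The matrices $P_j=\Pi_j^{-1}P\Pi_j$ are full cycles, and

$$\|GP_j-U_jG\|_F=o(\sqrt n).\tag{5.2}$$

Let $\sigma(g)\in\{\pm1\}^m$ be the vector of signs of $\operatorname{Re}B^*g$, with $\operatorname{sign}0=1$. If $g$ is the $i$-th column of $G$, let $\sigma(g)^\top$ be the $i$-th row of $V'$.

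Under $\gamma$, the vector $B^*g$ is standard complex Gaussian and independent of $(I-BB^*)g$. The real part of each of its coordinates has mean absolute value $1/\sqrt\pi$. Consequently

$$\tfrac1nGG^*\to I,\qquad \tfrac1nV'^{\top}V'\to I,\qquad \tfrac1nGV'\to\int g\,\sigma(g)^\top d\gamma=\frac{B}{\sqrt\pi}.$$

Put $A_0=\sqrt\pi\,G/n$. Then $\|A_0\|\|V'\|\to\sqrt\pi<2$ and $A_0V'\to B$. Applying (5.2) once for each letter of $w$ gives $\|A_0P_wV'-U_wA_0V'\|\to0$. This proves (5.1) for large $n$. ∎

When the unitaries commute, one ring is enough.

**Lemma 7.** *Let $U_1,\dots,U_D$ be commuting unitaries on any Hilbert space $\mathcal H$, let $B:\mathbb C^m\to\mathcal H$ be a contraction, and let $K\in\mathbb N$ and $\eta>0$. Then (5.1) holds for some $n$ with full cycles of the form $P_j=P^{s_j}$.*

**Proof.** Choose distinct primes $q_1,\dots,q_D$. Using the Borel functional calculus, round the spectrum of $U_j$ to the $q_j$-th roots of unity. The resulting unitaries $\tilde U_j$ commute and satisfy $\|\tilde U_j-U_j\|\le\pi/q_j$. For large primes, $\|\tilde U_w-U_w\|\le\eta/2$ for all words of length at most $K$.

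Let $Z=\tilde U_1\cdots\tilde U_D$. Choose positive integers $s_j$ that are congruent to $1$ modulo $q_j$ and to $0$ modulo the other primes. Then $\tilde U_j=Z^{s_j}$.

Since $Z$ has finite order, the ranges of the maps $Z^lB$ span a finite-dimensional space on which $Z$ is unitary. Apply Lemma 6 to this single unitary, with length $K\max_js_j$ and error $\eta/2$. Take $n$ to be a prime larger than every $s_j$, so that each $P^{s_j}$ is a full cycle. ∎

## 6. Universality of Cycle Reservoirs on Grids

For a system $R=(W,V,h)$, write $W_j=\|W_j\|T_j$ with contractions $T_j$. The next statement turns a dilation of $T$ into a cycle reservoir.

**Proposition 8.** *Let $0<\rho\le1$ and $0<\Lambda<1$ satisfy $\|W\|\le\rho\Lambda$. Suppose that unitaries $U_j$ on $\mathcal H$ and operators $Q,J$ satisfy*

$$QU^{(k)}J=\rho^{|k|}T^{(k)}\quad(|k|\le K),\qquad\|Q\|\|J\|\le S.$$

*If the $U_j$ commute, there is an SCR $R'=(W',V',h\circ A)$ with $A$ linear, $\|W'_j\|=\|W_j\|/\rho$, and, for all inputs and all $t$,*

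$$\|A\|\|V'\|\le2S\|V\|,\qquad \|Ax'_t-x_t\|\le\frac{4S\|V\|\Lambda^{K+1}}{1-\Lambda}.\tag{6.1}$$

*If instead $\mathcal H$ is finite-dimensional, the same holds with an Independent Cycle Reservoir.*

**Proof.** The case $k=0$ shows that $S\ge1$. Apply Lemma 7 in the first case and Lemma 6 in the second, with $B=JV/(\|J\|\|V\|)$ and $\eta=\Lambda^{K+1}$. Put

$$A=\|J\|\|V\|\,QA_0,\qquad \mu_j=\|W_j\|/\rho,\qquad W'_j=\mu_jP_j .$$

The first bound in (6.1) is immediate. Averaging (5.1) over the words of content $k$ gives

$$\|AW'^{(k)}V'-W^{(k)}V\|\le\mu^kS\|V\|\eta\qquad(|k|\le K).$$

Since $\sum_j\mu_j\le\Lambda$, the terms with $|k|\le K$ in (2.2) contribute at most $S\|V\|\eta/(1-\Lambda)$ to $\|Ax'_t-x_t\|$. The remaining terms contribute at most $(2S+1)\|V\|\Lambda^{K+1}/(1-\Lambda)$. Adding the two proves the second bound. ∎

**Theorem 9.** *Let $D\ge2$, let $R=(W,V,h)$ be a linear reservoir system, and let $0<\epsilon<1/2$.*

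1. *$R$ is $\epsilon$-close to an SCR $R'=(W',V',h\circ A)$ with $A$ linear and $\|W'_j\|=\|W_j\|$ for all $j$.*
2. *If $\operatorname{gain}(R)\le1$ and $\|W\|\le\lambda$ with $\lambda\in(0,1)$, this SCR can be chosen with $\operatorname{gain}(R')\le C_\lambda(\log(1/\epsilon))^{(D-1)/2}$.*
3. *If $\operatorname{gain}(R)\le1$ and $\|W\|\le1-1/\tau$ with $\tau\ge2$, then $R$ is $\epsilon$-close to an SCR of gain at most $C\tau^{(D-1)/2}$. Its coupling norms may exceed those of $R$.*

**Proof.** Fix $\lambda\in(0,1)$ with $\|W\|\le\lambda$. Combine Theorem 4 and Proposition 8 with $\rho=1$, $\Lambda=\lambda$ and $S=C(K+1)^{(D-1)/2}$. The state error in (6.1) tends to zero as $K\to\infty$. The states $x_t$ are bounded and $h$ is uniformly continuous on bounded sets, so part 1 follows.

If $\operatorname{gain}(R)\le1$, then (6.1) gives $\operatorname{gain}(R')\le2S$ and an output error of at most $4S\Lambda^{K+1}/(1-\Lambda)$. This error is below $\epsilon$ for some $K\le C_\lambda\log(1/\epsilon)$, which proves part 2.

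For part 3, take $\rho=1-1/(2\tau)$ and $\Lambda=(1-1/\tau)/\rho<1$. Theorem 4 now gives $S=C(2\tau)^{(D-1)/2}$ for every $K$. Choose $K$ large enough that the output error is below $\epsilon$. ∎

Where a classical dilation is available, the gain stays bounded.

**Theorem 10.** *Let $D\geq1$, $\operatorname{gain}(R)\le1$ and $\epsilon>0$. Then $R$ is $\epsilon$-close to an Independent Cycle Reservoir with the same coupling norms and gain at most 2. If $D=1$, or if $D=2$ and $W_1W_2=W_2W_1$, it can be chosen to be an SCR.*

**Proof.** For $K\ge1$, define the unitaries of Egerváry (1954) on $(\mathbb C^N)^{K+1}$ by

$$U_j(x_0,\dots,x_K)=\big(T_jx_0+(I-T_jT_j^*)^{1/2}x_K,\ (I-T_j^*T_j)^{1/2}x_0-T_j^*x_K,\ x_1,\dots,x_{K-1}\big).$$

Starting from $(x,0,\dots,0)$, the last block is zero before each of the first $K$ steps. So if $J$ embeds the first block, $J^*U_wJ=T_w$ for all words of length at most $K$. Apply Proposition 8 with $\rho=S=1$ and $K$ large. For $D=1$ the resulting reservoir is an SCR.

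For two commuting contractions, the theorem of Andô (1963) provides commuting unitaries $U_1,U_2$ and an isometry $J$ with $J^*U^kJ=T^k$ for all $k\in\mathbb N^2$. Use these in Proposition 8 instead, taking $T_j=0$ whenever $W_j=0$. ∎

**Corollary 11.** *Let $y_t=H((c_{t-k})_{k\in\mathbb N^D})$, where $H$ has fading memory, that is, $H$ is continuous in the product topology on inputs bounded by one. This filter is a uniform limit of SCRs whose readouts are polynomials in the real and imaginary parts of the state.*

**Proof.** By the Stone–Weierstrass theorem, we may assume that $H$ is such a polynomial in the inputs $c_{t-k}$ with $k$ in a finite box. Take one copy of $\mathbb C^m$ for each point of the box. Let $V$ embed the copy at $0$, and let $W_j$ be $1/(2D)$ times the truncated shift along axis $j$. By (2.2), component $k$ of the state is a fixed nonzero multiple of $c_{t-k}$. Thus $H$ is a polynomial readout of this system. Apply Theorem 9(1), or for $D=1$ the same argument with Egerváry's dilation. ∎

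## 7. Lower Bounds on the Gain of Normal Reservoirs

We now construct targets that show the exponent in Theorem 9 cannot be lowered. An approximant may give unequal weights to the axes, so we need a test input for each ordering of its weights. For a permutation $\pi$ of $\{1,\dots,D\}$, define the **chamber**

$$\mathcal C_\pi=\{k\in\mathbb N^D:k_{\pi(1)}\ge\dots\ge k_{\pi(D)}\}.$$

**Proposition 12.** *Let $D\ge2$ and let $n$ be sufficiently large. There are contractions $T_1,\dots,T_D$ on a finite-dimensional space, and vectors $v,u$ of norm at most one, such that $g(k)=\langle T^{(k)}v,u\rangle$ has the following property. For every chamber there is a polynomial $p$ of degree at most $n$, with all exponents in that chamber, satisfying*

$$\|p\|_\infty\le1,\qquad \operatorname{Re}\sum_k\rho^{|k|}p_k\,g(k)\ge c\,\rho^n\,\Phi_D(n)\quad\text{for all }0<\rho\le1 .$$

The two cases in the definition of $\Phi_D$ use different constructions.

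### 7.1 A Delay Line for Two Axes

The first target counts one letter within a window of fixed length. Its response along an antidiagonal $|k|=\nu$ is close to a plane wave whose frequency changes with $\nu$. About $\sqrt n$ of these frequencies can be told apart, and each adds to the gain of a normal approximant.

**Proof of Proposition 12 for $D=2$.** Put

$$L=\lfloor n/5\rfloor\ge2,\qquad \theta=L^{-1/2},\qquad r=\sqrt{1-\theta^2},\qquad \omega_1=e^{i\theta},\qquad\omega_2=1.$$

On an orthonormal basis $v,f_0,\dots,f_L,u$, define

$$T_jv=rv+\theta f_0,\qquad T_jf_l=\omega_jf_{l+1}\ \ (l<L),\qquad T_jf_L=\theta u,\qquad T_ju=ru .$$

The orthogonal subspaces spanned by $\{v\}$, $\{f_0,\dots,f_{L-1}\}$ and $\{f_L,u\}$ have orthogonal images, and $T_j$ has norm one on each. Hence $T_j$ is a contraction.

Let $4L\le\nu<5L$. There are $\nu-L-1$ paths of length $\nu$ from $v$ to $u$, one for each time of leaving $v$. For a given word, such a path has weight $L^{-1}r^{\nu-L-2}e^{i\theta X}$, where $X$ counts the letter $1$ among the $L$ steps from $f_0$ to $f_L$.

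For a uniformly random word of content $k$ with $|k|=\nu$, the count $X$ has the same hypergeometric law for every path. Its mean is $Lk_1/\nu$ and its variance is at most $L/4$. Therefore

$$g(k)=\beta_\nu\,\mathbb E\,e^{i\theta X},\qquad \beta_\nu=\frac{\nu-L-1}{L}\,r^{\nu-L-2}\ge2\Big(1-\frac1L\Big)^{2L}\ge\frac18 .$$

The inequality $\cos y\ge1-y^2/2$ now gives

$$\operatorname{Re}\big(e^{-i\sqrt L\,k_1/\nu}g(k)\big)\ge\frac18\Big(1-\frac{\theta^2L}{8}\Big)=\frac7{64}.\tag{7.1}$$

Let $\varphi(\zeta)=L^{-1}(1+\zeta+\dots+\zeta^{L-1})^2=\sum_{l=0}^{2L-2}\varphi_l\zeta^l$. Its coefficients are nonnegative and sum to $L$, and

$$|\varphi(e^{iy})|\le\min\{L,\ \pi^2/(Ly^2)\}\qquad(|y|\le\pi).$$

Put $l_\nu=0$ for the chamber $k_1\le k_2$, and $l_\nu=\nu-2L+2$ for the chamber $k_1\ge k_2$. Define

$$q(z)=\sum_{\nu=4L}^{5L-1}\ \sum_{l=0}^{2L-2}\varphi_l\,\big(e^{-i\sqrt L/\nu}z_1\big)^{l_\nu+l}\,z_2^{\,\nu-l_\nu-l}.$$

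This polynomial has degree at most $n$, and its exponents lie in the chosen chamber. By (7.1),

$$\operatorname{Re}\sum_k\rho^{|k|}q_k\,g(k)\ge\tfrac7{64}\,\rho^nL^2 .$$

For $z\in\mathbb T^2$ with $z_1/z_2=e^{ix}$, we have $|q(z)|\le\sum_\nu|\varphi(e^{i(x-\sqrt L/\nu)})|$. The points $\sqrt L/\nu$ lie in $(0,1/4]$ and are at least $L^{-3/2}/25$ apart. So for each integer $s\ge0$, at most $52\sqrt L$ of them have circular distance from $x$ in $[s/L,(s+1)/L)$. It follows that

$$\|q\|_\infty\le52\,L^{3/2}\Big(1+\sum_{s\ge1}\frac{\pi^2}{s^2}\Big)\le CL^{3/2}.$$

The polynomial $p=q/\|q\|_\infty$ has the required properties. ∎

### 7.2 An Equal-Area Spiral for More Axes

In higher dimensions we make $g$ a chirp in $D-1$ variables. Its phase arises as the area enclosed by a planar path that the word controls. The following path makes that area nearly independent of the order of the letters.

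**Lemma 13.** *Let $n\ge3$ and $\delta>0$. There are $F_0,\dots,F_n\in\mathbb C$ with $F_0=F_n=0$ such that*

$$\operatorname{Im}(\overline{F_{t-1}}F_t)=\delta\quad(2\le t\le n-1),\qquad \mathcal E:=\sum_{t=1}^n|F_t-F_{t-1}|^2\le C\delta\log n .$$

**Proof.** Let $m_t=\min\{t,n-t\}$ and $|F_t|^2=\delta m_t$. For $2\le t\le n-1$, let the argument increase from $F_{t-1}$ to $F_t$ by the angle $\vartheta_t\in(0,\pi/2]$ with $\sin\vartheta_t=(m_{t-1}m_t)^{-1/2}$. This gives the first property.

Since $1-\cos\vartheta_t\le\sin^2\vartheta_t$ and $|m_t-m_{t-1}|\le1$,

$$\frac{|F_t-F_{t-1}|^2}{\delta}=(\sqrt{m_t}-\sqrt{m_{t-1}})^2+2\sqrt{m_{t-1}m_t}\,(1-\cos\vartheta_t)\le\frac3{\sqrt{m_{t-1}m_t}} .$$

The first and last steps have squared length $\delta$. Summing over $t$ proves the second property. ∎

**Proof of Proposition 12 for $D\ge3$.** Let $\delta=c_0/\log n$, where $c_0\in(0,1)$ will be chosen in terms of $D$. Take the path of Lemma 13 and put $f_t=F_t-F_{t-1}$.

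*Step 1: one oscillator.* For $\zeta=a+ib$, define the Weyl operator on $L^2(\mathbb R)$ by

$$(Y(\zeta)\psi)(y)=e^{ib(y-a/2)}\psi(y-a).$$

It is unitary. Let $\Omega(y)=\pi^{-1/4}e^{-y^2/2}$. Direct calculation gives the standard identities (Folland, 1989)

$$Y(\zeta')Y(\zeta)=e^{\frac i2\operatorname{Im}(\bar\zeta\zeta')}\,Y(\zeta+\zeta'),\qquad\langle Y(\zeta)\Omega,\Omega\rangle=e^{-|\zeta|^2/4}.$$

Hence, for $x\in\{0,1\}^n$,

$$M(x):=\langle Y(x_nf_n)\cdots Y(x_1f_1)\Omega,\Omega\rangle=\exp\Big(i\Theta(x)-\tfrac14\Big|\sum_tx_tf_t\Big|^2\Big),$$

where $\Theta(x)=\frac12\sum_{s<t}x_sx_t\operatorname{Im}(\bar f_sf_t)$.

Because $F_0=F_n=0$, for each fixed $t$ we have

$$\sum_{s<t}\operatorname{Im}(\bar f_sf_t)=\sum_{s>t}\operatorname{Im}(\bar f_tf_s)=\operatorname{Im}(\overline{F_{t-1}}F_t).$$

This equals $\delta$ for $2\le t\le n-1$, and zero for $t=1$ and $t=n$.

Now let the $x_t$ be independent Bernoulli variables with a common mean $a\in[0,1]$. Write $\xi_t=x_t-a$ and $X=\sum_tx_t$. Expanding the quadratic form $\Theta$ gives

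$$\Theta(x)=\tfrac12(n-2)\delta a^2+\delta a\sum_{t=2}^{n-1}\xi_t+\Theta(\xi),$$

and therefore

$$\Theta(x)-\frac{\delta X^2}{2n}=-\delta a^2-\delta a(\xi_1+\xi_n)-\frac\delta{2n}\Big(\sum_t\xi_t\Big)^2+\Theta(\xi).$$

The first three terms on the right have total expected absolute value at most $4\delta$. The products $\xi_s\xi_t$ with $s<t$ are orthogonal, so $\mathbb E\,\Theta(\xi)^2\le\mathcal E^2$. Since $\sum_tf_t=0$, we also have

$$\mathbb E\Big|\sum_tx_tf_t\Big|^2=\mathbb E\Big|\sum_t\xi_tf_t\Big|^2\le\mathcal E.$$

Uniformly in $a$, we conclude that

$$\mathbb E\,\big|M(x)-e^{i\delta X^2/(2n)}\big|\le4\delta+2\mathcal E\le Cc_0 .\tag{7.2}$$

*Step 2: the contractions.* Take the direct sum of $n+1$ copies of $L^2(\mathbb R)^{\otimes(D-1)}$, numbered $0,\dots,n$. Each $T_j$ maps copy $t-1$ to copy $t$ and annihilates copy $n$. For $j<D$, this map applies $Y(f_t)$ to the $j$-th tensor factor. For $j=D$ it is the identity. Each $T_j$ is a contraction.

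Let $v$ and $u$ be $\Omega^{\otimes(D-1)}$ in copies $0$ and $n$, respectively. For a word $w$ of length $n$,

$$\langle T_wv,u\rangle=\prod_{j<D}M(x^{(j)}),\qquad x^{(j)}_t=\mathbf 1\{w_t=j\}.$$

The span of all vectors $T_wv$ is finite-dimensional and invariant. We restrict to it and replace $u$ by its projection, which changes none of these numbers.

Draw $\alpha$ uniformly from $\Delta$, and then draw the $n$ letters independently with law $\alpha$. By (4.1), the content $k$ is uniform on $\{|k|=n\}$. Given $k$, the word is uniform among the words of that content. Given $\alpha$, each $x^{(j)}$ is a Bernoulli sequence to which (7.2) applies.

Put $\chi(k)=\exp\big(i\delta\sum_{j<D}k_j^2/(2n)\big)$. All factors have modulus at most one, so their errors add, and $\mathbb E|\langle T_wv,u\rangle-\chi(k)|\le Cc_0$. Conditioning on $k$ gives

$$\sum_{|k|=n}|g(k)-\chi(k)|\le Cc_0\,n^{D-1}.\tag{7.3}$$

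*Step 3: the test polynomial.* The inequalities defining a chamber cut out a subset of $\Delta$ with nonempty relative interior. For large $n$, the chamber therefore contains a full box

$$\mathcal B=\Big\{\Big(k_1,\dots,k_{D-1},\,n-\sum_{j<D}k_j\Big):k_j\in I_j\Big\},$$

where the $I_j$ are integer intervals with $cn\le|I_j|\le n$. Let $q(z)=\sum_{k\in\mathcal B}\overline{\chi(k)}z^k$. If $c_0$ is small enough, (7.3) gives

$$\operatorname{Re}\sum_kq_k\,g(k)\ge|\mathcal B|-Cc_0n^{D-1}\ge cn^{D-1}.$$

On the torus,

$$|q(z)|=\prod_{j<D}\Big|\sum_{l\in I_j}e^{-i\delta l^2/(2n)}(z_j/z_D)^l\Big|.$$

Van der Corput's second derivative estimate states that

$$\Big|\sum_{l\in I}e^{i\phi(l)}\Big|\le C\big(|I|\kappa^{1/2}+\kappa^{-1/2}\big)$$

for an integer interval $I$ and a real quadratic $\phi$ with $|\phi''|=\kappa>0$ (Graham and Kolesnik, 1991, Theorem 2.2). Taking $\kappa=\delta/n$ gives $\|q\|_\infty\le C(n/\delta)^{(D-1)/2}$.

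Since $q$ is homogeneous of degree $n$, the polynomial $p=q/\|q\|_\infty$ satisfies

$$\operatorname{Re}\sum_k\rho^{|k|}p_k\,g(k)\ge c\rho^n(n\delta)^{(D-1)/2}\ge c\rho^n\Phi_D(n).\qquad∎$$

### 7.3 From Test Polynomials to Inputs

**Theorem 14.** *Let $D\ge2$.*

1. *Fix $\lambda\in(0,1)$. For every sufficiently small $\epsilon$ there is a system $R$ with $\|W\|\le\lambda$ and $\operatorname{gain}(R)\le1$ such that every $\epsilon$-close normal system $R'$ with $\|W'\|\le\lambda$ satisfies*
$$\operatorname{gain}(R')\ge c_\lambda\,\Phi_D(\log(1/\epsilon)).$$
2. *For every sufficiently large $\tau$ there is a system $R$ with $\|W\|\le1-1/\tau$ and $\operatorname{gain}(R)\le1$ such that every $D^{-\tau}$-close contractive normal system $R'$ satisfies*
$$\operatorname{gain}(R')\ge c\,\Phi_D(\tau).$$

*In both cases $R$ has scalar input and a scalar linear readout. The dimension, input coupling and readout of $R'$ are arbitrary.*

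**Proof.** Let $0<\lambda<1$ and $\lambda\le\Lambda\le1$. With $T,v,u$ from Proposition 12, define $R$ by

$$W_j=\frac\lambda DT_j,\qquad V=v,\qquad h(x)=\langle x,u\rangle .$$

Let $R'$ be normal and $\epsilon$-close to $R$, with $\|W'\|\le\Lambda$. We claim that

$$\operatorname{gain}(R')\ge c\,(\lambda/\Lambda)^n\,\Phi_D(n)-2\epsilon\,(D/\Lambda)^n .\tag{7.4}$$

Order the axes so that $\|W'_{\pi(1)}\|\le\dots\le\|W'_{\pi(D)}\|$, and take the polynomial $p$ for the chamber $\mathcal C_\pi$. Put $\zeta_l=z_{\pi(1)}\cdots z_{\pi(l)}$. For $k\in\mathcal C_\pi$,

$$z^k=\prod_{l=1}^D\zeta_l^{\,k_{\pi(l)}-k_{\pi(l+1)}},\qquad k_{\pi(D+1)}:=0,$$

and all the exponents are nonnegative. Thus $p$ is a polynomial in $\zeta$. The map $z\mapsto\zeta$ is a bijection of $\mathbb T^D$, so the maximum principle gives $|p(z)|\le1$ whenever all $|\zeta_l|\le1$.

Let $z$ be a joint eigenvalue of $(D/\Lambda)W'$. The mean of the $l$ smallest norms $\|W'_j\|$ is at most $\Lambda/D$. The inequality of arithmetic and geometric means then gives $|\zeta_l|\le1$ for all $l$. Commuting normal matrices have a common orthonormal eigenbasis, and hence

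$$\big\|p\big((D/\Lambda)W'\big)\big\|\le1 .$$

Put $s=(\Lambda/D)^n$ and consider the input

$$c_{-k}=s\,(D/\Lambda)^{|k|}\binom{|k|}{k}^{-1}p_k .$$

It is bounded by one, because $|p_k|\le\|p\|_\infty\le1$ and $p$ has degree at most $n$. By (2.2),

$$\|x'_0\|=s\,\big\|p\big((D/\Lambda)W'\big)V'\big\|\le s\|V'\|,\qquad y_0=s\sum_k(\lambda/\Lambda)^{|k|}p_k\,g(k).$$

Closeness on this input and on the zero input yields

$$|y_0|\le2\epsilon+|h'(x'_0)-h'(0)|\le2\epsilon+s\operatorname{gain}(R').$$

Proposition 12 with $\rho=\lambda/\Lambda$ now proves (7.4).

For part 1, take $\Lambda=\lambda$ and $n=\lfloor\log(1/\epsilon)/\log(D/\lambda)\rfloor$. For part 2, take $\lambda=1-1/\tau$, $\Lambda=1$, $n=\lfloor\tau\rfloor$ and $\epsilon=D^{-\tau}$, so that $\lambda^n\ge1/4$. In both cases (7.4) gives $\operatorname{gain}(R')\ge c\,\Phi_D(n)-2$, which proves the theorem. ∎

## 8. Summary and von Neumann's Inequality for Symmetrized Polynomials

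Theorems 9 and 14 give the last two rows of the table in Section 3. Theorem 10 shows that binary input weights and cyclic wiring together cost a factor of at most 2. The unbounded factor appears when the couplings of all axes must share one ring. It has the following form in operator theory.

**Corollary 15.** *For $D\ge2$, let $\mathcal N_D(n)$ be the least constant such that*

$$\Big\|\sum_kp_kT^{(k)}\Big\|\le\mathcal N_D(n)\,\|p\|_\infty$$

*for all Hilbert space contractions $T_1,\dots,T_D$ and all polynomials $p$ of degree at most $n$. Then, for large $n$,*

$$c\,\Phi_D(n)\le\mathcal N_D(n)\le C\,n^{(D-1)/2}.$$

*In particular, $\mathcal N_2(n)=\Theta(\sqrt n)$ and $\mathcal N_D(n)=n^{(D-1)/2+o(1)}$.*

**Proof.** Theorem 4 with $K=n$ and $\rho=1$ writes the operator on the left as $Q\,p(U)J$. The spectral theorem gives $\|p(U)\|\le\|p\|_\infty$, which proves the upper bound. The lower bound is Proposition 12 with $\rho=1$. ∎

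For two commuting contractions the corresponding constant is 1, by Andô's theorem.

## 9. Conclusion

The universality of simple cycle reservoirs extends to the contractive recursion (2.1) in every dimension. Uniform control of the readout holds for time series and is lost from dimension two onward. To reach every accuracy for all targets of gain one and memory length $\tau$, a single ring needs gain $\Theta(\sqrt\tau)$ on images and $\tau^{(D-1)/2+o(1)}$ in general. More units, complex input weights, parallel rings and nonlinear readouts do not lower this requirement. A separate cycle through the same units for each axis reduces it to 2.

Two questions remain open. One is whether the logarithmic factor for $D\ge3$ can be removed. The other is how many units are needed to attain the optimal gain.
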